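# A Short Proof of a Corrected Deadlock Theorem for Parameterized-Chain Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Production lines, railways and similar systems contain chains of identical components whose lengths are not fixed in advance. Parameterized-chain networks (PCN) model such systems. The main theorem of Zibaeenejad and Thistle (arXiv:1609.09555) states that, under six assumptions, the *full, consistent* subgraphs of a finite dependency graph represent partial deadlocks, and that every total deadlock requires such a subgraph. In this paper, we show that both parts are false as printed, and we repair the theorem by changing the definition of a full subgraph. The corrected theorem has the same six assumptions and the same conclusions. Its proof consists of three short lemmas and one induction over a tree. The printed statement follows under an additional condition on the states at which a subprocess waits for two different successors.

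## I. Introduction

A parameterized network is a family of finite-state systems in which some components may be replicated any number of times. Deadlock analysis of such a family must treat all of its members at once. The problem is undecidable even for rings (see [1], [2]), so exact methods require assumptions on how the components interact.

For a fixed network, Brookes and Roscoe [3] relate deadlock to cycles of ungranted requests; see also [4]. Arguments of this kind give necessary conditions for deadlock, but they leave open whether a given circular wait is reachable. Zibaeenejad and Thistle introduced *weak invariant simulation* [5] and used it to settle reachability for a class of parameterized rings [2]. In [1] they extended the method to *parameterized-chain networks* (PCN), which may branch. Their main result, Theorem 2 of [1], describes deadlocks by the full, consistent subgraphs of a dependency graph. Moodi [6] developed a tool that computes these subgraphs. The proof in [1], the only one known to us, passes through seven propositions, two lemmas and a preliminary theorem on networks with two cycles.

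That theorem cannot be proved as printed, because it is false. We give two small networks that satisfy all its assumptions and refute its two parts (Proposition 1). The difficulty is that a subprocess may offer events to two successors when its history ensures that only one of them can ever accept. We account for this in the definition of a full subgraph, and prove the resulting theorem under the original assumptions (1)–(6) alone (Theorem 1). We also determine exactly which subgraphs satisfy the first part of the printed theorem, and recover both parts under one additional condition (Corollary 1). Our comments concern the arXiv text [1]; we have not been able to consult the journal paper [7].

The proof is short for two reasons. First, the three simulation assumptions of [1] are treated as one, so that a single lemma lifts paths across any arc. Second, deleting the arcs into the input node leaves a tree, and runs can be assembled along this tree without analyzing and merging cycles. Several ingredients come from [1]. The use of a unique companion state to identify the end of a path occurs in the proofs of its Propositions 5 and 6. Its Lemma 2 builds a run backward around a cycle, and our Lemma 3 sharpens its Proposition 4. No result of [1] is assumed.

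Section II fixes notation. Section III describes the model and a running example. Section IV defines the dependency graph and the corrected notion of fullness. Section V contains the main results, and Section VI concludes. The three lemmas are proved in the Appendix.

## II. Preliminaries

### A. Graphs

Graphs are finite and directed. If $u\to v$ is an arc, then $v$ is a *successor* of $u$ and $u$ is a *predecessor* of $v$. Strongly connected subgraphs are understood to have at least one arc.

### B. Discrete event systems basics

A *generator*, or *subprocess*, $G=(X,\Sigma,\xi,x^0)$ has a finite state set $X$, a finite alphabet $\Sigma$, a transition function $\xi:X\times\Sigma\to 2^X$ and an initial state $x^0$. A state $a$ *enables* $\sigma$ if $\xi(a,\sigma)\neq\emptyset$. A *path* is a possibly empty sequence of consecutive transitions. In a synchronous product, an event is executed jointly by all subprocesses whose alphabets contain it, while the others stay still. A path of a product is called a *run*. An event is *local* if it belongs to only one subprocess, and *shared* otherwise.

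### C. Weak invariant simulation

The *projection* of a path on an alphabet $\hat\Sigma$ is the sequence of its events that lie in $\hat\Sigma$.

**Definition 1.** [1, Defs. 1, 2] A relation $\mathcal I\subseteq X_1\times X_2$ is a *weak invariant simulation* of $G_2$ by $G_1$ w.r.t. $\hat\Sigma$ if the following hold for every $(a,b)\in\mathcal I$. Each path from $b$ has the same projection on $\hat\Sigma$ as some path from $a$. Whenever a path from $a$ to $a'$ and a path from $b$ to $b'$ have the same projection, $(a',b')\in\mathcal I$.

## III. The network model

### A. An illustrative example: a line with two return routes

An entry station $I$ feeds a line of one-place buffers $P_1,\dots,P_M$, which feeds a dispatcher $O$. The dispatcher starts a job at one of two stations $A$ and $B$, and waits for an acknowledgment. Both stations return their output to $I$. The arcs are

$$I\to P_1\to\cdots\to P_M\to O,\qquad O\to A\to I,\qquad O\to B\to I.$$

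Every subprocess starts in state $0$, and $\iota$ is a local event. Several labels on an arrow denote parallel transitions.

$$
\begin{aligned}
I:&\quad 0\xrightarrow{\iota,\ \tau_A,\ \tau_B}1\xrightarrow{s_1}0, &
P_k:&\quad 0\xrightarrow{s_k}1\xrightarrow{s_{k+1}}0,\\
O:&\quad 0\xrightarrow{s_{M+1}}1\xrightarrow{\alpha,\ \beta}2\xrightarrow{\alpha',\ \beta'}0, &
A:&\quad 0\xrightarrow{\alpha}1\xrightarrow{\tau_A}2\xrightarrow{\alpha'}0 .
\end{aligned}
$$

We consider two networks, which differ only in $B$:

$$
\mathcal G_1:\quad 0\xrightarrow{\beta}1\xrightarrow{\tau_B}2\xrightarrow{\beta'}0,
\qquad\qquad
\mathcal G_2:\quad 0\xrightarrow{\beta}1\xrightarrow{\beta'}2\xrightarrow{\tau_B}0 .
$$

Station $A$ is *busy* between $\alpha$ and $\alpha'$, and station $B$ is busy between $\beta$ and $\beta'$.

### B. Parameterized-chain networks

We recall the model of [1]. A PCN is a strongly connected graph whose nodes are *distinguished* or *parameterized*. Each node carries a generator, and different nodes have disjoint state sets. Parameterized nodes have in-degree and out-degree one. A node of out-degree greater than one is an *output node*. Exactly one node, the *input node* $r$, has in-degree greater than one. Neither $r$, nor its successor, nor any of its predecessors is an output node.

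An *instance* replaces each parameterized node by a directed chain, or *segment*, of more than two copies of its generator. The copies have the same states, and their events differ by a shift of indices, as for the $P_k$ above. We write $G_u=(X_u,\Sigma_u,\xi_u,x_u^0)$ for the subprocess at node $u$ of an instance. The instance behaves as the synchronous product of the $G_u$.

An event belongs to at most two subprocesses, and these must be joined by an arc. For an arc $u\to v$, put $\Sigma_{uv}=\Sigma_u\cap\Sigma_v$. As in [1] (Section II-B and the proof of Proposition 5), $\Sigma_{uv}$ is nonempty, and each of its events labels a transition of both $G_u$ and $G_v$.

Every node other than $r$ has exactly one predecessor. Deleting the arcs into $r$ therefore leaves a spanning tree rooted at $r$, whose leaves are the predecessors of $r$. The simple circuits are the tree paths from $r$ to a leaf, closed by the arc back to $r$. Hence any two consecutive arcs lie on a simple circuit. Since there are at least two leaves, every simple circuit passes in turn through $r$, its successor, an output node and a leaf, and so has at least four nodes.

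### C. Assumptions on a PCN

The following are assumptions (1)–(6) of [1]. They apply to every instance.

**(1)** The transition graph of each $G_u$ is strongly connected.

**(2)** For each arc $u\to v$, each event of $\Sigma_{uv}$ is enabled at exactly one state of $G_u$, its *companion state*.

**(3)** For each arc $u\to v$, the pair $(x_u^0,x_v^0)$ belongs to a weak invariant simulation of $G_v$ by $G_u$ w.r.t. $\Sigma_{uv}$.

**(4)** No state of $G_r$ enables both an event shared with a predecessor and an event shared with the successor of $r$.

**(5)** For the arc $r\to v$, every reachable state of $G_r\|G_v$ belongs to a weak invariant simulation of $G_v$ by $G_r$ w.r.t. all shared events of $G_r$.

**(6)** For each output node $u$ and each arc $u\to v$, the pair $(x_u^0,x_v^0)$ belongs to a weak invariant simulation of $G_v$ by $G_u$ w.r.t. all events that $u$ shares with its successors.

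Both $\mathcal G_1$ and $\mathcal G_2$ satisfy these assumptions. Assumptions (1), (2) and (4) hold by inspection.

For (3), take the relation $X_u\times X_v$. From any state, $G_u$ can reach the companion state of any event of $\Sigma_{uv}$ without using $\Sigma_{uv}$. For the arc $O\to A$ it does so along the loop $s_{M+1}\beta\beta'$, and for $O\to B$ along $s_{M+1}\alpha\alpha'$. On the other arcs only one event is shared. The relation of all pairs also serves for (5), because $\iota$ is local.

For (6) and the arc $O\to A$, take the pairs in which $O$ is in state $2$ if and only if $A$ is busy. The event $\alpha$ makes both conditions true, $\alpha'$ makes both false, and $s_{M+1}$ and $\tau_A$ affect neither. Moreover, $O$ can execute $\alpha'$ from state $2$, and $\alpha$ from its other states, after $s_{M+1}$ if necessary. The arc $O\to B$ is treated in the same way.

## IV. The deadlock analysis

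**Definition 2.** A state $x$ of a subgraph $K$ of an instance is a *partial deadlock* if it is the component on $K$ of a reachable state of the instance, and no event of a subprocess of $K$ is enabled at any such reachable state. It is a *total deadlock* if $K$ is the whole instance.

This makes Definition 3 of [1] explicit. One could also require that $K$ be unable to move for arbitrary states of the other subprocesses, reachable or not. Corollary 1 and Proposition 1 hold under either reading.

### A. Isolated cycles and forward dependency

Fix a simple circuit of an instance. Its *isolated cycle* consists of the generators $\hat G_u$, for $u$ on the circuit, obtained from $G_u$ by erasing the transitions shared with nodes off the circuit. For consecutive arcs $u\to v\to w$ of the circuit, a pair $(a,b)\in X_u\times X_v$ is *forward-dependent* if it is reachable in $\hat G_u\|\hat G_v$ and every event enabled there belongs to $\Sigma_w$.

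### B. The dependency graph

The arcs of the *dependency graph* $\mathscr D$ are the forward-dependent pairs of all isolated cycles of all instances. Its nodes are the states that occur in these pairs.

**Definition 3.** [1, Defs. 7, 8] A subgraph $\mathscr S$ of $\mathscr D$ is *consistent* if it is strongly connected, contains a state of $r$, and contains at most one state of each distinguished subprocess. It is *full* if, whenever a state $a$ of an output node $u$ lies in $\mathscr S$ and enables an event shared with a successor $v$, there is exactly one arc of $\mathscr S$ from $a$ into $X_v$.

Given a consistent $\mathscr S$ and an instance, let $K$ be the subgraph induced by the subprocesses that have a state in $\mathscr S$. It is strongly connected and contains $r$. We say that $\mathscr S$ *represents* a state $x$ of $K$ if $(x_u,x_v)$ is an arc of $\mathscr S$ for every arc $u\to v$ of $K$. Thus the states along each segment spell a walk in $\mathscr S$; these walks form the regular sets of [1].

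Theorem 2 of [1] makes two claims about a PCN satisfying (1)–(6).

> **(A)** Each state represented by a full, consistent subgraph of $\mathscr D$ is a partial deadlock.
>
> **(B)** If an instance has a total deadlock, then a full, consistent subgraph of $\mathscr D$ represents a state of some subgraph of that instance.

### C. Deadlock detection

An event of $G_u$ is *quiet* for $u$ if it is local, or if $u\neq r$ and it is shared with the predecessor of $u$. A path of $G_u$ is quiet if all its events are. A state of $G_u$ is *waiting* if it enables no quiet event. It is *uncommitted* if a quiet path leads to it from $x_u^0$, and *committed* otherwise. In the example, state $2$ of $O$ is waiting and committed.

Our only change to the theorem is the following definition. Applying it requires one graph search in each output subprocess.

**Definition 4.** A subgraph $\mathscr S$ of $\mathscr D$ is *properly full* if the following hold for each state $a$ of an output node $u$ that lies in $\mathscr S$.

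- If $a$ is uncommitted, then $\mathscr S$ has exactly one arc from $a$ into $X_v$ for each successor $v$ of $u$.
- If $a$ is committed, then $\mathscr S$ has exactly one arc leaving $a$.

We now combine (3), (5) and (6). For an arc $u\to v$, write $a\succeq b$ if $(a,b)$ belongs to some weak invariant simulation of $G_v$ by $G_u$ w.r.t. the non-quiet events of $u$. A path of $G_u$ *matches* a path of $G_v$ if the non-quiet events of the first are, in order, the events of $\Sigma_{uv}$ on the second. Two such paths can be executed together in $G_u\|G_v$. Definition 1 gives:

**(W1)** If $a\succeq b$, then every path from $b$ is matched by a path from $a$.

**(W2)** If $a\succeq b$, and a path from $a$ to $a'$ matches a path from $b$ to $b'$, then $a'\succeq b'$.

We have $x_u^0\succeq x_v^0$ on every arc: by (5) if $u=r$, by (6) if $u$ is an output node, and by (3) otherwise. A quiet path matches the empty path, so (W2) yields

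$$z\succeq x_v^0\quad\text{for every uncommitted } z\in X_u. \tag{7}$$

Finally, a pair $(a,b)\in X_u\times X_v$ is *blocked* if $a$ is waiting, $a\succeq b$, and $b$ enables no event of $\Sigma_{uv}$. This is a form of the ungranted request of [3], with a simulation condition added.

## V. Main results

The next theorem consists of (A) and (B) with "properly full" in place of "full". Its proof uses the three lemmas of the Appendix. Lemma 1 lifts paths across an arc, Lemma 2 relates the arcs of $\mathscr D$ to blocked pairs, and Lemma 3 determines which successors a waiting subprocess depends on.

**Theorem 1.** Consider a PCN satisfying (1)–(6).

(a) Each state represented by a properly full, consistent subgraph of $\mathscr D$ is a partial deadlock.

(b) Each total deadlock of an instance has a component that is represented by a properly full, consistent subgraph of $\mathscr D$.

*Proof. Part (a)*: Let $x$ be a represented state of $K$. By Lemma 2(a), $(x_u,x_v)$ is blocked on every arc $u\to v$ of $K$. Since $K$ is strongly connected, it contains the tree ancestors and at least one successor of each of its nodes. In particular, every $x_u$ is waiting. By proper fullness, for each $u\in K$,

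$$K\text{ contains all successors of }u\text{ if }x_u\text{ is uncommitted, and exactly one otherwise.}\tag{8}$$

We first prove reachability. Let $K_u$ be the set of nodes of $K$ in the subtree rooted at $u$. We show, from the leaves upward, that the product of the subprocesses in $K_u$ has a run from its initial state to the component of $x$ on $K_u$, in which every event is quiet for some node of $K_u$. Such an event is either local or shared along the tree arc into that node. For $u=r$ the run therefore involves no subprocess outside $K$, and is a run of the instance.

If $u$ is a leaf, then $x_u$ is uncommitted, by Lemma 2(b) applied to $u\to r$ and the arc leaving $r$. A quiet path to $x_u$ is the required run.

Otherwise, let $v_1,\dots,v_m$ be the successors of $u$ in $K$, and let $\rho_1,\dots,\rho_m$ be their runs. In $\rho_i$, the subprocess $G_{v_i}$ follows a path $\pi_i$ from $x_{v_i}^0$ to $x_{v_i}$. By Lemma 1(b), $\pi_1$ is matched by a path of $G_u$ from $x_u^0$ to $x_u$. If $m\ge2$, then $x_u$ is uncommitted by (8), so $x_u\succeq x_{v_i}^0$ by (7). By Lemma 1(b) again, each $\pi_i$ with $i\geq2$ is matched by a path from $x_u$ to $x_u$. Execute $\rho_1,\dots,\rho_m$ in turn, each together with its matching path. This is possible because the only events of $\rho_i$ that involve a node outside $K_{v_i}$ are those of $\Sigma_{uv_i}$, and the quiet events of $u$ involve no other node of $K_u$. This completes the induction.

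Now let $y$ be any reachable state with component $x$, and let $u\in K$. By Lemma 1(a), each event enabled by $x_u$ is shared with a successor $w$ of $u$. If $w\in K$, the event is disabled at $y$ because $(x_u,x_w)$ is blocked. If $w\notin K$, then $x_u$ is committed by (8), and $x_u\succeq x_v$ for the successor $v$ in $K$. The event is then disabled by Lemma 3(b). Hence $x$ is a partial deadlock.

*Part (b)*: Let $y$ be a total deadlock. No local event is enabled, so $y_r$ is waiting. Starting from $r$, at each node $u$ that is reached, select the arcs $u\to v$ with $y_u\succeq y_v$ and continue along them.

Suppose that $y_u$ is waiting and $u\to v$ is selected. Then $y_v$ enables no event of $\Sigma_{uv}$, since by Lemma 1(a) such an event would be enabled at $y$. Thus $(y_u,y_v)$ is blocked. As $y_v$ enables no local event either, it is waiting. By induction, every node reached is in a waiting state and every selected arc carries a blocked pair.

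Let $K$ consist of these nodes and arcs. By Lemma 3, all arcs leaving $u$ are selected if $y_u$ is uncommitted, and exactly one is selected otherwise. Every sufficiently long walk returns to $r$, so $K$ is a union of simple circuits through $r$. In particular, it is a strongly connected induced subgraph, and it contains every segment that it meets. By Lemma 2(b), the pairs $(y_u,y_v)$ on the arcs of $K$ are arcs of $\mathscr D$. The subgraph that they form is consistent and properly full, and it represents the component of $y$ on $K$. □

The following corollary returns to the printed definition of fullness. Its first part proves (A) in every case in which (A) is true.

**Corollary 1.** Consider a PCN satisfying (1)–(6).

(a) A state represented by a full, consistent subgraph $\mathscr S$ is a partial deadlock if and only if $\mathscr S$ is properly full.

(b) Suppose that no committed waiting state of an output subprocess enables events shared with two different successors. Then (A) and (B) hold as printed.

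*Proof.* Let $a$ be a state of an output node in a consistent subgraph $\mathscr S$. By Lemmas 2(a) and 1(a), $a$ is waiting, and it enables an event shared with each successor toward which $\mathscr S$ has an arc from $a$. If $a$ is uncommitted, it enables an event shared with every successor, by (7) and Lemma 1(a). Hence fullness and proper fullness impose the same condition at $a$, unless $a$ is committed and enables events shared with two different successors. Together with Theorem 1, this proves (b).

If $\mathscr S$ is full but not properly full, such an exceptional state $a$ occurs in it. Any represented state $x$ then has $a\succeq x_v$ for two successors $v$, and is unreachable by Lemma 3(b). If $\mathscr S$ is properly full, Theorem 1(a) applies.

When $\mathscr S$ is full, each event enabled by a state $x_u$ is shared with a successor in $K$, which refuses it. The stronger reading of Definition 2 therefore holds as well. □

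The last result shows that the correction is needed. It is verified directly, without the lemmas.

**Proposition 1.** Claim (A) fails for $\mathcal G_1$, and claim (B) fails for $\mathcal G_2$, in every instance.

*Proof.* In $\mathcal G_1$, let $x$ put $O$ in state $2$ and every other subprocess in state $1$. Consider the isolated cycle through $A$. For each arc, the table gives a string that reaches the corresponding pair of $x$, and the only event then enabled in the product of the two subprocesses.

| Arc | String | Enabled event |
|---|---|---|
| $I\to P_1$ | $\iota\, s_1\,\iota$ | $s_2$ |
| $P_k\to P_{k+1}$ | $s_k\,s_{k+1}\,s_k$ | $s_{k+2}$ |
| $P_M\to O$ | $s_M\,s_{M+1}\,s_M\,\alpha$ | $\alpha'$ |
| $O\to A$ | $s_{M+1}\,\alpha$ | $\tau_A$ |
| $A\to I$ | $\alpha\,\iota$ | $s_1$ |

All these pairs are forward-dependent, and the cycle through $B$ is symmetric. The pairs of $x$ thus form a full, consistent subgraph that represents $x$. However, every transition preserves the following property: one station is busy if $O$ is in state $2$, and none is busy otherwise. Both stations are busy in $x$, so $x$ is unreachable.

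In $\mathcal G_2$, execute $\iota\,s_1\cdots s_{M+1}\,\alpha$, and then refill $P_M,\dots,P_1$ and $I$. Now $O$ is in state $2$, $B$ is in state $0$, and every other subprocess is in state $1$. This is a total deadlock.

In the isolated cycle through $A$, the reachable pairs of $(O,A)$ are $(0,0)$, $(1,0)$, $(2,1)$ and $(2,2)$. Only $(2,1)$ is forward-dependent. In the isolated cycle through $B$, the reachable pairs of $(O,B)$ are $(0,0)$, $(1,0)$, $(2,1)$, $(0,2)$ and $(1,2)$. Only $(1,2)$ is forward-dependent. Thus only states $1$ and $2$ of $O$ have outgoing arcs in $\mathscr D$, and each has just one. Each of them enables events shared with both $A$ and $B$, so neither lies in a full subgraph. Every consistent subgraph contains a state of $O$ with an outgoing arc. Hence there is no full, consistent subgraph. □

**Remark 1.** Proposition 7 of [1] asserts, in effect, that the hypothesis of Corollary 1(b) is automatic for states that occur in reachable states of an instance. State $2$ of $O$ refutes this. The analysis of the traffic network in [1] is unaffected. Its consistent subgraphs, as listed there, are full and follow a single loop each, so the exceptional case does not arise.

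## VI. Conclusion

Under assumptions (1)–(6), properly full, consistent subgraphs of the dependency graph represent partial deadlocks, and every total deadlock has a component represented by one of them. The printed theorem of [1] fails because a committed waiting subprocess depends on only one successor, however many it offers events to. With this distinction in place, the theorem follows by lifting paths along a tree.

## Appendix

Throughout, the PCN satisfies (1)–(6). The first lemma says that a lifted path can be made to end at a prescribed waiting state.

**Lemma 1.** Let $u\to v$ be an arc, let $a\in X_u$ be waiting, and let $a\succeq b$.

(a) State $a$ enables at least one event of $\Sigma_{uv}$, and it enables every event of $\Sigma_{uv}$ that $b$ enables. All events enabled by $a$ are shared with successors of $u$.

(b) If $a'\succeq b'$, then every path from $b'$ to $b$ is matched by a path from $a'$ to $a$.

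*Proof.* By (1), there is a path $\rho$ from $b$ whose last event $\sigma$ is its only event in $\Sigma_{uv}$. Any event of $\Sigma_{uv}$ enabled by $b$ can serve as $\sigma$. By (W1), $\rho$ is matched by a path from $a$, which begins with $\sigma$ because $a$ is waiting. This proves the first sentence of (a). The second follows from the definition of a waiting state if $u\ne r$, and from (4) if $u=r$.

For (b), let $\pi$ lead from $b'$ to $b$. By (W1), $\pi\rho$ is matched by a path from $a'$. Cut this path just before its last non-quiet event, which is $\sigma$. What remains matches $\pi$ and ends at a state that enables $\sigma$. By (2), that state is $a$. □

The next lemma translates between the dependency graph and blocked pairs.

**Lemma 2.** Let $u\to v$ be an arc of an instance, and let $(a,b)\in X_u\times X_v$.

(a) If $(a,b)$ is an arc of $\mathscr D$, then it is blocked.

(b) If $(a,b)$ is blocked, and $(b,c)$ is blocked on an arc $v\to w$, then $(a,b)$ is an arc of $\mathscr D$. If moreover $v=r$, then $a$ is uncommitted.

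*Proof.* (a) Arcs of instances that come from the same ordered pair of PCN nodes have the same generators, shared events and quiet events of their tail, up to renaming. We may therefore assume that $(a,b)$ is forward-dependent on $u\to v$ itself, in an isolated cycle containing $u\to v\to w$.

If $u=r$, then $a\succeq b$ by (5). Otherwise every transition of $\hat G_u$ is quiet or lies in $\Sigma_{uv}$, so $a\succeq b$ by (7) and (W2). The circuit has at least four nodes, so no quiet event of $u$ and no event of $\Sigma_{uv}$ belongs to $\Sigma_w$. By forward dependency, none of these events is enabled at $(a,b)$ in $\hat G_u\|\hat G_v$. Hence $a$ is waiting. By Lemma 1(a), $b$ then enables no event of $\Sigma_{uv}$.

(b) Take an isolated cycle containing $u\to v\to w$, and any path of $G_w$ from $x_w^0$ to $c$. By Lemma 1(b), this path is matched by a path $\pi$ from $x_v^0$ to $b$, and $\pi$ is matched by a path $\pi'$ from $x_u^0$ to $a$. Both $\pi$ and $\pi'$ survive the isolation, so $(a,b)$ is reachable in $\hat G_u\|\hat G_v$.

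By Lemma 1(a), $a$ enables only events of $\Sigma_{uv}$ in $\hat G_u$, and $b$ enables only events of $\Sigma_{vw}$ in $\hat G_v$. So $(a,b)$ is forward-dependent. If $v=r$, then $\pi$ has only local events and events of $\Sigma_{vw}$, and therefore $\pi'$ is quiet. □

The last lemma is the reason for Definition 4.

**Lemma 3.** Let $y$ be a reachable state of an instance, and let $y_u$ be waiting.

(a) If $y_u$ is uncommitted, then $y_u\succeq y_v$ for every successor $v$ of $u$.

(b) If $y_u$ is committed, then $y_u\succeq y_v$ for exactly one successor $v$, and no event that $u$ shares with another successor is enabled at $y$.

*Proof.* For $u=r$, which has one successor, both parts follow from (5). Let $u\neq r$, and for the moment let $y$ be any reachable state. Call a successor $w$ *parked* if $z\succeq y_w$ for some uncommitted $z\in X_u$. We use the following observation.

$(*)$ If $w$ is parked and an event $\sigma\in\Sigma_{uw}$ is enabled at $y$, then $y_u$ is uncommitted and $y_u\succeq y_w$.

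Indeed, by (W1) a quiet path leads from $z$ to a state that enables $\sigma$. This state is $y_u$ by (2), and (W2) gives $y_u\succeq y_w$.

We claim that some successor $v$ satisfies $y_u\succeq y_v$ while all other successors are parked. This holds initially by (7). Suppose that it holds at $y$ and that an event $\sigma$ occurs. If $\sigma\in\Sigma_{uw}$ for a successor $w\neq v$, then $(*)$ shows that, at $y$, the successor $v$ is parked and $y_u\succeq y_w$. We may then exchange the roles of $v$ and $w$. So we can assume that $u$ shares $\sigma$ with no successor other than $v$. The possibly empty move of $G_u$ then matches that of $G_v$, and the empty path matches the move of every other successor. By (W2), the claim holds after $\sigma$.

Now let $y_u$ be waiting, and let $w$ be parked, with $z\succeq y_w$ and $z$ uncommitted.

If $y_u$ is uncommitted, then $y_u\succeq x_w^0$ and $z\succeq x_w^0$ by (7). Lemma 1(b), applied to the empty path at $x_w^0$, gives a quiet path from $z$ to $y_u$. Hence $y_u\succeq y_w$ by (W2). With the claim, this proves (a).

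If $y_u$ is committed, then $y_u\succeq y_w$ is impossible, since Lemma 1(b), applied to the empty path at $y_w$, would give a quiet path from $z$ to $y_u$. By $(*)$, no event of $\Sigma_{uw}$ is enabled at $y$. With the claim, this proves (b). □
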